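# REGULARITY IN THE TWO-STAGE FEASIBLE DIRECTION ALGORITHM: AN EXACT CONDITION FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The convergence theory of Herskovits' two-stage feasible direction algorithm assumes that the gradients of the active constraints are independent throughout a level set. We determine how far this hypothesis can be weakened for linear programs. The feasible region is a bounded polytope with nonempty interior, no half-space is listed twice, and the parameters and weights of the algorithm are fixed arbitrarily.

The algorithm converges to a solution for every linear objective, every positive scaling of the constraints and every strictly feasible initial point if and only if the active gradients are dependent only at vertices. If they are dependent along an edge, there are an objective and a scaling for which an open set of initial points is attracted to a non-optimal vertex. This happens however small the step fraction is, already with three variables and five constraints. On that polytope the first stage alone always converges to a solution.

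**Résumé :**

On considère l'algorithme de directions réalisables de Herskovits sur un polytope borné d'intérieur non vide, sans demi-espace répété. Ses paramètres étant fixés, il converge vers une solution pour tout objectif linéaire, toute mise à l'échelle positive des contraintes et tout point initial intérieur si et seulement si les gradients actifs ne sont liés qu'en des sommets. Sinon, pour un objectif et une mise à l'échelle convenables, un ouvert de points initiaux est attiré par un sommet non optimal.

## 1. INTRODUCTION AND PRELIMINARIES

Consider the linear program

$$\min_x\ f(x)=c^Tx\quad\text{subject to}\quad g_i(x)=-\kappa_i\ell_i(x)\le 0;\quad i=1,\dots,m, \tag{1.1}$$

where $c\ne0$, the $\ell_i$ are nonconstant affine functions on $\mathbb R^n$, and the $\kappa_i$ are positive scale factors. We suppose throughout that the feasible region $\Omega$ is bounded and has nonempty interior.

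The algorithm of Herskovits [5] computes a descent direction from a linear system, and deflects it towards the interior by means of a second system. Its analysis requires independent active gradients at all points of a level set. The interior methods that grew from it [6,9,13] keep a hypothesis of this kind. Many linear programs violate it, and one may ask whether it is needed for them.

For the related affine scaling method of Dikin, it is not needed if the steps are short. Tsuchiya and Muramatsu [16] proved convergence on degenerate problems when each step covers at most $2/3$ of the distance to the boundary. Hall and Vanderbei [4] showed that this fraction is sharp for the dual estimates. Saigal [10] obtained safe fractions for other powers in the scaling.

Convergence of affine scaling to a wrong vertex was found by Mascarenhas [7], with the fraction $0.999$. Terlaky and Tsuchiya [12] lowered it to about $0.91$. These are the examples closest to ours.

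The other published failures that we shall mention lie outside finite linear programming. Vanderbei [17] obtained failure for every positive step with infinitely many constraints, and Muramatsu [8] gave a semidefinite example. The example of Wächter and Biegler [18] uses a nonlinear equality and infeasible iterates.

In this work we show that the two-stage algorithm has no safe step fraction on linear programs, and we identify the systems of constraints on which it can fail. Let the parameters and weights be given, with $\rho_0>0$, and let no two $\ell_i$ define the same half-space.

- If the active gradients are dependent only at vertices, the iterates always converge to a solution (Theorem 3.1).
- Otherwise there are $c$ and $\kappa$ for which they converge to a non-optimal vertex from an open set of initial points (Theorem 4.1).

The second statement is the main result. It does not contradict [5], whose hypothesis excludes these problems.

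The algorithm is recalled in Section 2. Convergence is proved in Section 3, the counterexamples are constructed in Section 4, and particular polytopes are considered in Section 5.

### NOTATIONS

We write $s_i=-g_i$, $a_i=\nabla g_i$ and $A=[a_1,\dots,a_m]$. For a set of indices $J$, $A_J$ has the columns $a_i$, $i\in J$. A vector of ones is denoted by $e$, and the Euclidean norm by $|\cdot|$.

### DEFINITIONS

**Definition 1.1:** A point is "strictly feasible" if $s_i(x)>0$ for all $i$.

**Definition 1.2:** A point of $\Omega$ is "regular" if the gradients of the constraints active at it are linearly independent. This property does not depend on $c$ or $\kappa$.

**Definition 1.3:** The system $\ell_1,\dots,\ell_m$ is "without repetition" if no $\ell_i$ is a positive multiple of another.

## 2. STATEMENT OF THE ALGORITHM

The parameters are $\alpha\in(0,1)$, $\gamma\in(0,1)$, $\rho_0\ge0$, and weights $r_i(x)>0$ continuous in $\Omega$. The value $\rho_0=0$ suppresses the second stage. We call $\beta=1-\gamma$ the step fraction. On problem (1.1), the algorithm of [5, Section 2] reads as follows.

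**Step 0:** Take a strictly feasible $x$ and put $\rho=\rho_0$.

**Step 1:** Find $d_0,\lambda_0$ from

$$d_0=-(c+A\lambda_0),\qquad a_i^Td_0=r_is_i\lambda_{0i};\quad i=1,\dots,m. \tag{2.1}$$

**Step 2:** If $\rho\,e^T\lambda_0>1-\alpha$, replace $\rho$ by $(1-\alpha)/(2e^T\lambda_0)$. Put $\eta=\rho|d_0|^2$, and find $d,\lambda$ from

$$d=-(c+A\lambda),\qquad a_i^Td=r_is_i\lambda_i-\eta;\quad i=1,\dots,m. \tag{2.2}$$

**Step 3:** Put $\gamma_i=\gamma$ if $\lambda_i\ge0$, and $\gamma_i=1$ otherwise. Minimize $f(x+td)$ over the $t\ge0$ such that $s_i(x+td)\ge\gamma_is_i(x)$ for all $i$.

**Step 4:** Replace $x$ by $x+td$ and return to Step 1.

Eliminating $\lambda$ from (2.2), we get

$$Hd=-c-\eta\sum_i\frac{a_i}{r_is_i},\qquad H=I+\sum_i\frac{a_ia_i^T}{r_is_i}. \tag{2.3}$$

Likewise $d_0=-H^{-1}c$. Thus $d_0\neq0$, and the stopping test $d_0=0$ of [5] is never met.

Lemma 3.2 below shows that $c^Td<0$, so Step 3 takes the largest admissible $t$. A constraint with $\lambda_i<0$ has $a_i^Td<0$ and imposes no limit. In consequence,

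$$t=\frac{\beta}{\max_i\,(a_i^Td/s_i)}\ \ge\ \frac{\beta}{\max_i r_i|\lambda_i|}. \tag{2.4}$$

Some informal remarks may help in reading the proofs.

- By (2.3), the second stage adds to $f$ a logarithmic barrier with parameter $\eta$.
- If the iterates approach a vertex along an edge, at distance $w$, then $\eta$ is of order $w^2$. The constraints defining the edge may have slacks of the same order. For them the deflection is not a small correction.
- One of these slacks may then oscillate about the value preferred by the barrier.
- A positive quantity that oscillates and returns to its initial value has relative increments with positive sum. When the constraints of the edge are dependent, this sum acts on the other slacks as a force towards the edge. We shall make it balance both the barrier and the objective.

## 3. GLOBAL CONVERGENCE

We show in turn that:

i) the iterates always converge;

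ii) their limit is a solution if the multipliers converge;

iii) the multipliers converge if all non-regular points are vertices.

The first lemma is known [2,11].

**Lemma 3.1.** Let $M$ have full column rank, and let $h$ be a vector. The minimizers of $(Mv-h)^TD(Mv-h)$, as $D$ ranges over the positive diagonal matrices, form a bounded set.

Indeed, by Cramer's rule and the Cauchy–Binet formula, each minimizer is a convex combination of solutions of nonsingular square subsystems of $Mv=h$. The next lemma adapts an estimate of Tseng and Luo [14].

**Lemma 3.2.** At each iteration

$$c^Td\le\alpha\,c^Td_0\le-\alpha|d_0|^2. \tag{3.1}$$

The iterates $x^k$ converge to a point $\bar x$, and there is a constant $C_0$ such that

$$|x^k-\bar x|\le C_0\,(f(x^k)-f(\bar x)). \tag{3.2}$$

*Proof.* We have $|d_0|^2\le d_0^THd_0=-c^Td_0$. By (2.1), (2.3) and the rule for $\rho$,

$$c^Td=c^Td_0+\eta\,e^T\lambda_0\le c^Td_0+(1-\alpha)|d_0|^2 .$$

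This gives (3.1), as in [5].

The vector $d_0/(c^Td_0)$ minimizes $|v|^2+\sum_i(a_i^Tv)^2/(r_is_i)$ on the hyperplane $c^Tv=1$. Parametrizing the hyperplane and applying Lemma 3.1, we see that it is bounded independently of $x$.

Also $d=d_0-\eta d_1$, where $d_1$ minimizes $|v|^2+\sum_i(a_i^Tv-1)^2/(r_is_i)$ and is therefore bounded. Since $\eta\le\rho_0|c^Td_0|$, it follows from (3.1) that $|d|\le C_0|c^Td|$. Hence

$$|x^{k+1}-x^k|\le C_0\,(f(x^k)-f(x^{k+1})),$$

and summation completes the proof. □

**Lemma 3.3.** If $\lambda^k$ is bounded, then $d^k\to0$. If $\lambda^k$ converges, then $\bar x$ is a solution. The latter is the case when $\bar x$ is regular.

*Proof.* If $\lambda^k$ is bounded, (2.4) bounds $t_k$ away from zero. Then $d^k\to0$, and $\eta_k\to0$ by (3.1).

If $\lambda^k\to\bar\lambda$, (2.2) gives $c+A\bar\lambda=0$ and $s_i(\bar x)\bar\lambda_i=0$. Suppose $\bar\lambda_i<0$. Then $s_i(\bar x)=0$, whereas by (2.2) the positive sequence $s_i(x^k)$ eventually increases. So $\bar\lambda\ge0$, and $\bar x$ is a Kuhn–Tucker point, hence a solution.

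Finally, with $W=A^TA+\operatorname{diag}(r_is_i)$, we have $W\lambda_0=-A^Tc$ and $W\lambda=-A^Tc+\eta e$. At a regular point $W$ is positive definite. As $\rho$ is monotone, $\lambda_0^k$, $d_0^k$, $\eta_k$ and $\lambda^k$ then converge. □

At a non-regular vertex we study the direction of approach, as Tsuchiya [15] did for affine scaling. We also use a standard argument on perturbed Lyapunov functions [1], and a finiteness argument for multipliers similar to that of [3].

**Lemma 3.4.** Suppose that every non-regular point of $\Omega$ is a vertex, and that $\bar x$ is a vertex. Then $\lambda^k$ converges.

*Proof.* Let $J$ be the active set at $\bar x$, and put

$$\bar r_i=r_i(\bar x),\qquad \sigma=\sum_{i\in J}s_i/\bar r_i,\qquad u=s_J/\sigma .$$

Then $\sigma_k\to0$, and $u^k$ belongs to the compact set

$$U=\Big\{u\in\operatorname{range}A_J^T;\ u\ge0,\ \sum_{i\in J}u_i/\bar r_i=1\Big\}.$$

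If $u=-A_J^Ty\in U$, the indices with $u_i=0$ are those active at $\bar x+\epsilon y$ for small $\epsilon>0$. These points are feasible and are not vertices. So the $a_i$ with $u_i=0$ are independent.

For $u\in U$, consider the system in $(v,\lambda)$

$$A\lambda=-c,\qquad a_i^Tv=\bar r_iu_i\lambda_i\ \ (i\in J),\qquad \bar r_is_i(\bar x)\lambda_i=0\ \ (i\notin J). \tag{3.3}$$

A solution of the homogeneous system satisfies $\sum_J\bar r_iu_i\lambda_i^2=v^TA\lambda=0$. By the independence just proved, $\lambda=0$. Then $v=0$, because $A_J$ has rank $n$. Hence (3.3) has a unique solution $(V(u),\Lambda(u))$, continuous in $U$.

Put $d=\sigma v$ in (2.2), and divide the equations with $i\in J$ by $\sigma$. The matrix obtained differs by $o(1)$ from that of (3.3) at $u^k$. The same holds for (2.1), which gives $d_0=O(\sigma)$ and $\eta/\sigma\to0$. In consequence,

$$d^k/\sigma_k=V(u^k)+o(1),\qquad \lambda^k=\Lambda(u^k)+o(1). \tag{3.4}$$

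Define

$$\psi(u)=\sum_Ju_i\Lambda_i(u),\qquad D(u)=\sum_J\frac{u_i}{\bar r_i}\big(\bar r_i\Lambda_i(u)-\psi(u)\big)^2 .$$

By (3.3), $-c^TV=\sum_J\bar r_iu_i\Lambda_i^2=\psi^2+D$. Moreover, for $u=-A_J^Ty\in U$ and any $u'\in U$,

$$\sum_Ju_i\Lambda_i(u')=c^Ty=\psi(u). \tag{3.5}$$

In particular $\psi_k=\psi(u^k)=(f(x^k)-f(\bar x))/\sigma_k$, which is bounded away from zero by (3.2).

From (3.4), with $D_k=D(u^k)$, we get

$$\frac{\sigma_{k+1}}{\sigma_k}=1-t_k(\psi_k+o(1)),\qquad
\frac{\sigma_{k+1}}{\sigma_k}\,\psi_{k+1}=\psi_k-t_k(\psi_k^2+D_k+o(1)).$$

The first ratio is at least $\gamma$, so $t_k$ is bounded above. It is bounded away from zero by (2.4) and (3.4). Thus $\tau_k=t_k\sigma_k/\sigma_{k+1}$ lies between two positive constants, and

$$\psi_{k+1}-\psi_k=-\tau_kD_k+o(1), \tag{3.6}$$

$$u_i^{k+1}-u_i^k=-\tau_ku_i^k\big(\bar r_i\Lambda_i(u^k)-\psi_k\big)+o(1). \tag{3.7}$$

Let $Z=\{u\in U;\ D(u)=0\}$. If $u,u'\in Z$ have the same support, (3.5) gives $\psi(u)=\psi(u')$. Then $\Lambda(u)$ and $\Lambda(u')$ agree on this support, and by independence they agree elsewhere. So $\psi(Z)$ and $\Lambda(Z)$ are finite.

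Suppose that $\psi_k$ does not converge. Take an interval $[b_1,b_2]$, with $b_1<b_2$, strictly between its lower and upper limits and disjoint from $\psi(Z)$. By (3.6) and compactness, for large $k$, $\psi_k\in[b_1,b_2]$ implies $\psi_{k+1}<\psi_k$, and $\psi_k<b_1$ implies $\psi_{k+1}<b_2$. The sequence then stays below $b_2$ from some index on, a contradiction.

Therefore $\psi_k$ converges. Then $D_k\to0$ by (3.6), and $u^{k+1}-u^k\to0$ by (3.7). The bounded sequence $\Lambda(u^k)$ has vanishing increments, and its accumulation points lie in the finite set $\Lambda(Z)$. It converges, and so does $\lambda^k$. □

Lemmas 3.2 to 3.4 give the following result.

**Theorem 3.1.** Suppose that every non-regular point of $\Omega$ is a vertex. For all $c$, $\kappa$, parameters and weights, and from every strictly feasible point, the iterates converge to a solution of (1.1).

## 4. NON-REGULAR EDGES

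In this section the parameters and weights are fixed, with $\rho_0>0$. The system is without repetition, and some non-regular point of $\Omega$ is not a vertex.

The smallest face containing that point contains an edge. Let $K$ be the set of constraints that vanish on this edge. Their gradients are dependent and have rank $n-1$. Let $\bar x$ be an end of the edge, taken as the origin, and let $J\supset K$ be its active set.

The $\ell_i$, $i\in K$, are linear forms on the quotient of $\mathbb R^n$ by the direction of the edge. We write $q$ for a point of this quotient, and put

$$C=\{q;\ \ell_i(q)>0,\ i\in K\},\qquad \nu_i=1/r_i(\bar x),\qquad \Phi(q)=\sum_{i\in K}\nu_i\log\ell_i(q).$$

We shall proceed as follows:

i) choose coordinates in the cone $C$;

ii) define an auxiliary iteration in $C$, and give it an attracting cycle although its objective is unbounded below;

iii) show that the algorithm follows this cycle, on a shrinking scale, while it converges to $\bar x$.

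Since the scale factors are still to be chosen, we may multiply each $\ell_i$ by a positive constant.

**Lemma 4.1.** After such a normalization, there are distinct forms $z,u,y_1,\dots,y_{n-2}$ among the $\ell_i$, $i\in K$, with the following properties. The pair $(z,y)$ is a system of coordinates for $q$, and

$$u=b^Ty-z,\qquad b^Te=1,$$

for some vector $b$. Every $\ell_i$, $i\in K$, other than $z$ and $u$ is positive on the closed segment $\{0\le z\le1,\ y=e\}$.

*Proof.* No two of the forms are proportional, because there is no repetition and $C$ is not empty. A minimal linear relation among them therefore has at least three terms. Two of them, say $\ell_i$ and $\ell_{i'}$, have coefficients of the same sign.

Remove $\ell_{i'}$ from the forms in this relation, and complete the others to a basis with forms from $K$. Call $y_1,\dots,y_{n-2}$ the members of the basis other than $\ell_i$, and let $\zeta$ span their common kernel. The relation shows that $\ell_i(\zeta)$ and $\ell_{i'}(\zeta)$ are nonzero and of opposite signs.

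Normalize the forms so that their values at $\zeta$ are $1$, $-1$ or $0$. Choose $q^*\in C$ at which they all have different values. Let $z$ be the smallest at $q^*$ among those equal to $1$ at $\zeta$, and let $u$ be the smallest among those equal to $-1$. Then $z+u$ vanishes at $\zeta$, so it is a linear function of $y$.

On the line $q^*+\mathbb R\zeta$, every other form is a positive constant, or exceeds $z$, or exceeds $u$. It remains to scale $q^*$ so that $z+u=1$ there, and each $y_j$ so that $y_j(q^*)=1$. □

Given numbers $\omega_i>0$ and a linear function $\hat f(q)=c_zz+c_y^Ty$, define $\dot q$ at $q\in C$ by

$$\sum_{i\in K}\omega_i\,\frac{\ell_i(\dot q)}{\ell_i(q)}\,\nabla\ell_i=\nabla\Phi(q)-\nabla\hat f . \tag{4.1}$$

This is a positive definite system. It is an identity between linear forms, so it does not depend on the coordinates. The auxiliary iteration is

$$F(q)=q+\frac{\beta}{\mu(q)}\,\dot q,\qquad \mu(q)=\max_{i\in K}\frac{-\ell_i(\dot q)}{\ell_i(q)}, \tag{4.2}$$

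defined where $\mu(q)>0$.

The cycle will consist of $N$ steps limited by $z$, followed by one step limited by $u$. For an integer $N\ge2$, put

$$p_j=\frac{\beta\gamma^j}{1-\gamma^{N+1}}\quad(j=0,\dots,N),\qquad p_{N+1}=\beta+\gamma p_N=p_0 .$$

We give the weight $\omega_i=p_N$ to $z$, the weight $1$ to $u$, the weight $1/\theta$ to each $y_j$, and the weight $\theta$ to the remaining forms. For small $\theta>0$ the variable $y$ is slow, and we apply the classical method of averaging.

Write $\dot y=\theta Yv$, with $Y=\operatorname{diag}(y)$. Then (4.1) becomes a linear system in $(\dot z,v)$ whose coefficients are smooth in $(q,\theta)$, even at $\theta=0$. There it is nonsingular and reads

$$\Big(\frac{p_N}{z}+\frac1u\Big)\dot z=\Phi_z-c_z,\qquad v=\nabla_y\Phi-c_y+\frac{\dot z}{u}\,b . \tag{4.3}$$

Let $p=z/(b^Ty)$. At $\theta=0$ the vector $y$ does not move. A step limited by $z$ sends $p$ to $\gamma p$, and a step limited by $u$ sends it to $\beta+\gamma p$.

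Let $\varphi_j(y)$ and $B_j(y)$ be the values of $\Phi_z$ and $\nabla_y\Phi$ at the point $(z,y)=(p_jb^Ty,\,y)$. By (4.3), the step from $p_j$ to $p_{j+1}$ has length

$$t_j(y)=\frac{(p_{j+1}-p_j)M_j}{\varphi_j(y)-c_z},\qquad M_j=\frac{p_N}{p_j}+\frac1{1-p_j}, \tag{4.4}$$

provided that this number is positive. The sum of the vectors $tv$ along the cycle is then

$$G(y)=\sum_{j=0}^Nt_j(y)\,(B_j(y)-c_y)-L\,b,\qquad L=\sum_{j=0}^N\Big(\frac{1-p_{j+1}}{1-p_j}-1\Big). \tag{4.5}$$

The ratios in $L$ have product $1$, and the last one equals $\gamma$. Since $x-1-\log x\ge0$ for $x>0$, we obtain

$$L\ \ge\ L_0=\gamma-1-\log\gamma\ >\ 0. \tag{4.6}$$

The term $-Lb$ is the force mentioned in Section 2. It is present for every $\gamma\in(0,1)$.

**Lemma 4.2.** There are $N$, $c_z$ and $c_y$ such that:

a) $t_j(e)>0$ for $j=0,\dots,N$;

b) $G(e)=0$ and $c_y^Te<0$;

c) for some symmetric positive definite matrix $P$, $\;h^TPG'(e)h<0$ for all $h\ne0$.

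*Proof.* Let $\nu$ be the coefficient of $\log z$ in $\Phi$, and put $\Psi=\Phi-\nu\log z$. By Lemma 4.1, $\Psi$ is smooth and concave near the segment

$$\Sigma=\{0\le z\le 1/(1+\gamma),\ y=e\},$$

which contains all the points $(p_j,e)$. Fix $\tau>0$ such that

$$\tau\max_\Sigma|e^T\nabla_y\Psi|<L_0. \tag{4.7}$$

We let $N\to\infty$, so that $p_N\to0$. All functions are evaluated at $y=e$, and the constants in $O(\cdot)$ do not depend on $N$ or $j$. Note that $\sum_j|p_{j+1}-p_j|\le2$, and that $M_j$, $L$, $B_j$ and the Jacobians $B_j'$ are $O(1)$.

Choose

$$c_z=\varphi_{N-1}+(p_{N-1}-p_N)M_{N-1}/\tau .$$

Then $t_{N-1}=\tau$ and $0<c_z-\varphi_{N-1}=O(p_N)$. We have $\varphi_j=\nu/p_j+\Psi_z(p_j,e)$, where $\Psi_z$ is nonincreasing in $z$. Hence

$$c_z-\varphi_j\ge\frac{\nu\beta\gamma}{p_N}\quad(j\le N-2),\qquad \varphi_N-c_z\ge\frac{\nu\beta}{p_N}-O(p_N). \tag{4.8}$$

This proves a) for large $N$, and also

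$$\sum_{j\ne N-1}t_j=O(p_N). \tag{4.9}$$

Next choose

$$c_y=\Big(\sum_jt_jB_j-Lb\Big)\Big/\sum_jt_j .$$

Then $G(e)=0$ and $c_y=O(1)$. As $b^Te=1$, relations (4.6), (4.7) and (4.9) give $c_y^Te<0$ for large $N$. This proves b).

To prove c), we differentiate (4.5) and (4.4):

$$G'=\sum_jt_jB_j'+\sum_j(B_j-c_y)\nabla t_j^T,\qquad
\nabla t_j=\frac{t_j\nabla\varphi_j}{c_z-\varphi_j},\qquad
\nabla\varphi_j=-\frac{\nu}{p_j}\,b+O(1).$$

For $j\ne N-1$, (4.8) gives $\nabla t_j=O(t_j)$. By (4.9), all these indices together contribute $O(p_N)$ to $G'$.

For $j=N-1$, the matrix $B_{N-1}'$ tends to $\nabla^2_{yy}\Psi(0,e)=-S$. Here $S$ is positive definite, because $\Psi$ is a sum of concave terms which include a positive multiple of each $\log y_i$. The equation $G(e)=0$, with (4.6) and (4.9), shows that $B_{N-1}-c_y=(L/\tau)\,b_1$, where $b_1\to b$. Also, $\nabla t_{N-1}$ is a negative multiple of a vector $b_2\to b$. In consequence,

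$$G'(e)=-\tau S+o(1)-k_N\,b_1b_2^T,\qquad k_N>0 .$$

The number $k_N$ is not bounded, so we cannot simply replace $b_1$ and $b_2$ by $b$. Take instead the BFGS update of the identity,

$$P=I-\frac{b_1b_1^T}{b_1^Tb_1}+\frac{b_2b_2^T}{b_1^Tb_2}.$$

It is symmetric, tends to $I$, and satisfies $Pb_1=b_2$. Therefore

$$PG'(e)=-\tau S+o(1)-k_N\,b_2b_2^T,$$

and c) holds for large $N$. □

From now on $N$, $c_z$ and $c_y$ are fixed.

**Lemma 4.3.** For small $\theta>0$, there is a compact set $\mathcal B\subset C$ with nonempty interior such that $F^{N+1}$ is defined on $\mathcal B$ and maps it into its interior.

*Proof.* Take $\theta=0$ and $y=e$. On this segment, every form other than $z$ and $u$ is a combination of $z$ and $u$ with positive coefficients. If $\dot z\ne0$, its relative rate of change lies strictly between $\dot z/z$ and $-\dot z/u$.

By Lemma 4.2 a), the maximum in (4.2) at $(p_j,e)$ is therefore positive. It is attained only by $z$ when $j<N$, and only by $u$ when $j=N$. So $F$ is smooth in $(q,\theta)$ near these points.

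In the coordinates $(p,y)$, and near $(p,y,\theta)=(p_0,e,0)$, we can thus write

$$F^{N+1}(p,y)=\big(\Pi(p,y,\theta),\ y+\theta\,\Gamma(p,y,\theta)\big),$$

where $\Pi$ and $\Gamma$ are smooth and

$$\Pi(p,y,0)=p_0+\gamma^{N+1}(p-p_0),\qquad \Gamma(p_0,y,0)=YG(y).$$

The equations $\Pi=p$, $\Gamma=0$ hold at $(p_0,e,0)$. Their Jacobian in $(p,y)$ is block triangular there, with the nonsingular diagonal blocks $\gamma^{N+1}-1$ and $G'(e)$. The implicit function theorem gives a fixed point $(p_0,e)+O(\theta)$ of $F^{N+1}$. The derivative of $F^{N+1}$ at this point is

$$\begin{pmatrix}\gamma^{N+1}+O(\theta)&O(\theta)\\ O(\theta)&I+\theta G'(e)+O(\theta^2)\end{pmatrix}.$$

Use the norm $\|y\|=(y^TPy)^{1/2}$. By Lemma 4.2 c), for small $\theta>0$ the lower right block has norm at most $1-k_1\theta$, with $k_1>0$. The off-diagonal blocks have norm at most $k_2\theta$, for some $k_2>0$.

For the norm $\frac{k_1}{2k_2}|p|+\|y\|$, the whole matrix then has norm less than $1$ when $\theta$ is small. We take for $\mathcal B$ a small closed ball in this norm about the fixed point. □

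**Theorem 4.1.** Suppose that the system $\ell_1,\dots,\ell_m$ is without repetition, and that some non-regular point of $\Omega$ is not a vertex. Let $\alpha,\gamma\in(0,1)$, $\rho_0>0$ and continuous weights $r_i>0$ be given.

Then there are scale factors $\kappa_i>0$, an objective $c$, a non-optimal vertex $\bar x$, and a nonempty open set of strictly feasible points from each of which the iterates converge R-linearly to $\bar x$.

*Proof.* Fix $\theta$ and $\mathcal B$ as in Lemma 4.3. Put $w=\sum_{i\in J\setminus K}\ell_i$. Each term is positive in the direction of the edge, so $(w,q)$ is a system of linear coordinates in $\mathbb R^n$. Let $v_0$ be the vector with coordinates $(1,0)$. We take

$$f=\varepsilon w+\hat f(q),\qquad
\kappa_i=\kappa\,r_i(\bar x)\,\omega_i\ \ (i\in K),\qquad
\kappa_i=\kappa\,r_i(\bar x)\ \ (i\notin K),$$

and choose first $\varepsilon>0$, then $\kappa>0$, and last the initial points.

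*Choice of $\varepsilon$.* Define a continuous map of $C$ into itself by

$$F_\varepsilon(q)=\frac{q+t_\varepsilon(q)\,\dot q}{(1-\varepsilon t_\varepsilon(q))^2},\qquad
t_\varepsilon(q)=\frac{\beta}{\max\{\varepsilon,\mu(q)\}} .$$

As $\varepsilon\to0$, it tends to $F$ uniformly on compact subsets of $\{\mu>0\}$. So, for small $\varepsilon$,

$$F_\varepsilon^{N+1}(\mathcal B)\subset\operatorname{int}\mathcal B. \tag{4.10}$$

For a sufficiently large $w^*$, independent of $\varepsilon$, the direction $(w,z,y)=(w^*,0,e)$ is feasible at $\bar x$. The derivative of $f$ along it is $\varepsilon w^*+c_y^Te$. By Lemma 4.2 b), we can fix $\varepsilon$ so that this is negative and (4.10) holds. Then $\bar x$ is not optimal.

Let $\mathcal K\subset C$ be a compact neighbourhood of $\bigcup_{j=0}^{N+1}F_\varepsilon^j(\mathcal B)$.

*The first stage.* Put

$$h(w)=\rho_0\,(\varepsilon|v_0|w/\kappa)^2,$$

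and consider points with coordinates $(w,\,h(w)Q)$, where $Q\in\mathcal K$. They are strictly feasible for small $w>0$. The limits below are taken as $w\to0$ with $\kappa$ fixed, and are uniform in $Q\in\mathcal K$.

Equation (2.3) can be written

$$d+\sum_i\frac{\kappa_i}{r_i}\,\frac{\nabla\ell_i^Td}{\ell_i}\,\nabla\ell_i=-\nabla f+\eta\sum_i\frac{\nabla\ell_i}{r_i\ell_i}. \tag{4.11}$$

Denote the coordinates of $\kappa d$ by $(w\xi,\,h(w)X)$. The relative rate $\kappa\nabla\ell_i^Td/\ell_i$ is a linear form in $(\xi,X)$.

- For $i\in K$, it equals $\ell_i(X)/\ell_i(Q)$.
- For $i\in J\setminus K$, it tends to $\xi$, because $h(w)/w\to0$.
- For $i\notin J$, it tends to zero.

The first term $d$ of (4.11), as a linear function of $(\xi,X)$, also tends to zero. So the left side of (4.11) tends to the linear operator

$$(\xi,X)\mapsto\xi\,\nabla w+\sum_{i\in K}\omega_i\frac{\ell_i(X)}{\ell_i(Q)}\nabla\ell_i, \tag{4.12}$$

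whose inverse is bounded on $\mathcal K$.

With $\eta=0$ we obtain $\xi\to-\varepsilon$, with $X$ bounded. Thus

$$d_0=-(\varepsilon w/\kappa)\,v_0+o(w),\qquad \rho_0|d_0|^2/h(w)\to1. \tag{4.13}$$

*Choice of $\kappa$.* By (2.1), $\kappa\lambda_{0i}=-\kappa\nabla\ell_i^Td_0/(r_i\ell_i)$. Its limit is bounded on $\mathcal K$ and does not depend on $\kappa$. Fix $\kappa$ so large that $\rho_0e^T\lambda_0<1-\alpha$ for all $Q\in\mathcal K$ and all sufficiently small $w$. At such points Step 2 leaves $\rho=\rho_0$ unchanged.

*The second stage.* By (4.13), the right side of (4.11) tends to

$$-\varepsilon\nabla w-\nabla\hat f+\sum_{i\in K}\nu_i\frac{\nabla\ell_i}{\ell_i(Q)} .$$

Comparing with (4.12) and (4.1), we get $\xi\to-\varepsilon$ and $X\to\dot Q$. Then (2.4) gives $t/\kappa\to t_\varepsilon(Q)$. If $(w^+,h(w^+)Q^+)$ is the next iterate, it follows that

$$w^+/w\to1-\varepsilon t_\varepsilon(Q),\qquad Q^+\to F_\varepsilon(Q). \tag{4.14}$$

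*The initial points.* The function $t_\varepsilon$ is bounded away from zero on $\mathcal K$. By (4.10), (4.14) and uniform continuity, there are $w_0>0$ and $\chi<1$ with the following property. If $0<w<w_0$, $Q\in\mathcal B$ and $\rho=\rho_0$, then during the next $N+1$ iterations $Q$ stays in $\mathcal K$, $\rho$ is unchanged, and $w^+\le\chi w$ at each step. After these iterations $Q$ is again in $\mathcal B$.

By induction $w_k\le\chi^kw_0$ and $q_k=O(w_k^2)$ for all $k$. This holds for all initial points with $0<w<w_0$ and $Q\in\operatorname{int}\mathcal B$, which form a nonempty open set. □

**Corollary 4.1.** Let the system be without repetition, and fix the parameters and weights, with $\rho_0>0$. The iterates converge to a solution of (1.1) for every $c$, every $\kappa>0$ and every strictly feasible initial point if and only if every non-regular point of $\Omega$ is a vertex.

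The proof of Theorem 4.1 also covers two natural modifications of the algorithm.

- The identity in $H$ may be replaced by any bounded sequence of symmetric positive definite matrices, such as safeguarded quasi-Newton matrices. This changes only the first term of (4.11), which still disappears in the limit.
- The deflection may be $\eta=\rho|d_0|^\delta$, with any fixed $\delta>1$. It suffices to replace the exponent $2$ by $\delta$ in $h$ and $F_\varepsilon$. Thus a deflection of higher order does not remove the failure.

In both cases $c^Td=-\varepsilon^2w/\kappa+o(w)<0$ at the points considered, so the step is still given by (2.4).

## 5. EXAMPLES

We give three systems to which Theorem 4.1 applies, for every step fraction.

**Problem 1** has 3 variables and 5 constraints:

$$\ell_1=x_1,\quad\ell_2=x_2,\quad\ell_3=x_3,\quad\ell_4=x_2+x_3,\quad\ell_5=1-x_1-x_2-x_3 .$$

It is a tetrahedron with one redundant constraint. Its only non-regular points are those of the edge $x_2=x_3=0$.

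**Problem 2** is the $3\times3$ assignment polytope, written with 4 independent variables and 9 nonnegativity constraints, none of them redundant. The entries $x_{13},x_{23},x_{31},x_{32}$ vanish along an edge, and they satisfy $x_{13}+x_{23}=x_{31}+x_{32}$ identically.

**Problem 3** is the ball $|x_1|+\dots+|x_4|\le1$, described by its 16 facets. At $(\frac12,\frac12,0,0)$ the four active normals $(1,1,\pm1,\pm1)$ have rank 3.

These dimensions are the smallest possible among systems without repetition. If $n\le2$, every non-regular point is a vertex. The same is true if $n=3$ and no constraint is redundant, since each edge then lies on exactly two facets. Theorem 3.1 applies in both cases.

The next result shows that in Problem 1 the failure is caused by the second stage.

**Proposition 5.1.** In Problem 1, let $\rho_0=0$. For all $c$, $\kappa$, $\gamma$ and weights, and from every strictly feasible point, the iterates converge to a solution.

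*Proof.* By Lemmas 3.2 and 3.3, we may suppose that the limit $\bar x$ lies on the edge $x_2=x_3=0$. With $\pi_i=\kappa_i\lambda_i$, and $(d)_j$ the components of $d$, equation (2.2) gives

$$\pi_1-\pi_5=c_1+(d)_1,\qquad \pi_j+\pi_4=c_j+(d)_j+\pi_5\quad(j=2,3). \tag{5.1}$$

Since $\eta=0$, it also gives $r_4\ell_4\lambda_4=r_2\ell_2\lambda_2+r_3\ell_3\lambda_3$. Hence

$$\pi_2,\pi_3\ge0\ \Rightarrow\ \pi_4\ge0,\qquad \pi_2,\pi_3<0\ \Rightarrow\ \pi_4<0. \tag{5.2}$$

We have $|d|\le|c|$. At least one of the constraints 1 and 5 is inactive at $\bar x$, and its multiplier is $O(|d|)$. So $\pi_1$ and $\pi_5$ are bounded. By (5.1) and (5.2), $\pi_4$ is bounded, and then so are $\pi_2$ and $\pi_3$.

Thus $d^k\to0$, and $\pi_1,\pi_5$ converge. As in Lemma 3.3, their limits $\bar\pi_1,\bar\pi_5$ are nonnegative and complementary to the slacks.

Put $\tilde c_j=c_j+\bar\pi_5$ for $j=2,3$. If both are negative, (5.1) and (5.2) force $\pi_4<0$ for large $k$. If only one is negative, say $\tilde c_3$, then eventually $\pi_2>\pi_3$ and $\pi_3+\pi_4<0$, and (5.2) forces $\pi_3<0$. In each case a positive slack that tends to zero eventually increases, which is impossible.

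So $(\bar\pi_1,\tilde c_2,\tilde c_3,0,\bar\pi_5)$ is a Kuhn–Tucker multiplier at $\bar x$ for the constraints $\ell_i\ge0$. □

It was observed in [5] that the second stage may be omitted when all constraints are linear. Problem 1 shows that this choice can decide whether the limit is a solution.

In Theorem 4.1 the objective and the scale factors depend on the parameters and weights, and the scale factors are very unequal. We have not determined what happens under a prescribed normalization of the constraints. Our results also concern the line search of [5, Section 2] and weights that are functions of $x$. They do not cover the backtracking searches and multiplier-based weights of the later methods [6,9,13].
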